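# A Sharp Threshold for the Number of Moment Views in Two-Sample Testing with I.I.D. Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-view aggregated two-sample test (MATES) of Cai, Fei and Zhou sees $N$ observations in $\mathbb R^d$ through $S$ matrices: the Manhattan distances between their coordinatewise powers of orders $1,\dots,S$. We ask how many such views are needed before they can replace the raw data. For i.i.d. coordinates with a density, exact distances, $S\ge4$ and $\log d=o(N^{1/5})$, there is a sharp threshold at $S=2d/N$.

If $S\le(2-\varepsilon)d/N$, there are two mutually singular marginals, depending on $N$ and $d$, against which no graph, weighting or aggregation rule has nontrivial asymptotic power. If $S\ge(2+\varepsilon)d/N$, then with probability tending to one the views determine every entry whose absolute value lies in a prescribed central range, up to permutations and reflections of coordinates. They then reproduce the power of any raw-data test against regular local alternatives, provided that the marginal is not symmetric about zero or the score is even. For the default four views, the transition is at $d=2N$. When $d/(N\log N)\to\infty$, the same threshold marks the point at which the first $S$ views determine all higher ones. The results concern information and do not supply an efficient algorithm.

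## 1 Introduction

Given independent samples $\mathbf X_1,\dots,\mathbf X_m\sim F_{\mathbf X}$ and $\mathbf Y_1,\dots,\mathbf Y_n\sim F_{\mathbf Y}$ in $\mathbb R^d$, the two-sample problem is to decide whether $F_{\mathbf X}=F_{\mathbf Y}$. Many nonparametric procedures first reduce the $N=m+n$ observations to pairwise dissimilarities. Examples are graph-based tests (Friedman and Rafsky, 1979; Chen and Friedman, 2017) and kernel tests (Gretton et al., 2012).

At the population level, this reduction preserves the hypothesis under suitable conditions (Maa et al., 1996). The power of particular statistics is a different matter. Bhattacharya (2019) computed the efficiency of graph-based tests in fixed dimension. Zhu and Shao (2021), Chakraborty and Zhang (2021) and Yan and Zhang (2023) described discrepancies that distance and kernel statistics miss in high dimension.

To detect higher-order differences, Cai et al. (2024) proposed MATES, which combines weighted graphs built from several moment views. They use four views. They leave open the best choice of graphs and weights, whether a small set of views can be as powerful as a large one, and the use of a continuum of views. The closest subsequent work is Wu et al. (2026). For kernel similarity graphs, they express the local efficiency of the aggregated statistic as a squared multiple correlation between the score and $S$ functions. It therefore vanishes for an infinite-dimensional space of scores. This does not tell us whether the information is lost by the statistic or is already missing from the views.

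We show that the information in the views has a sharp transition at $S=2d/N$, assuming i.i.d. coordinates with a density, $S\ge4$ and $\log d=o(N^{1/5})$. As an illustration, take a standard normal marginal and four views, and let $d/N\to\rho$.

- If $\rho<2$, the four matrices support a fully efficient test against any regular local alternative with an even score, such as a change in kurtosis.
- If $\rho>2$, the line can be split into two sets of normal probability $1/2$ with the following property. If one sample is drawn from each, no test based on the four matrices can asymptotically tell that they differ.
- If $2<\rho<5/2$, the sets can be chosen so that a fifth view separates this alternative from its null with vanishing error.

The positive results belong to rigidity theory, which asks when distances determine a configuration. There is a complete generic theory for Euclidean distances (Connelly, 2005; Gortler et al., 2010), and Peled and Peleg (2024) treat random graphs in growing dimension. Sugiyama and Tanigawa (2024) study global rigidity for $\ell_p$ distances with even $p$. For polyhedral norms such as the Manhattan norm, rigidity is not a generic property (see Dewar, 2025). It depends on the order of the observations in each coordinate, and here those orders are random. We know of no earlier sharp threshold for a random high-dimensional configuration in this setting.

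Section 2 sets out the model and the approach. Section 3 gives the bounds on power, and Section 4 the reconstruction theorems. Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Method

Let $\mathbf Z=(Z_{ir})$ be the $N\times d$ pooled data matrix, with the first sample in the first $m$ rows. We call its columns *coordinates*.

**Moment Views.** Following Cai et al. (2024), define
$$
D^{(s)}_{ij}=\sum_{r=1}^d|Z_{ir}^s-Z_{jr}^s|,\qquad \mathcal D_S=(\mathbf D^{(1)},\dots,\mathbf D^{(S)}).
$$
We regard $\mathcal D_S$ as a vector of $M=SN(N-1)/2$ real numbers.

**Tests.** An *$S$-view test* is any measurable function of $\mathcal D_S$ with values in $[0,1]$. It may use the sample labels. The class contains MATES on these views with any similarity graphs, edge weights and calibration. It also contains every data-adaptive selection or combination of the $S$ views.

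**Censoring.** No view changes when coordinates are permuted or multiplied by $-1$. Two matrices are *equivalent* if they differ by these operations. A *window* for a distribution $F$ is a set $I=\{x:a\le|x|\le b\}$ such that $\{|x|<a\}$, $I$ and $\{|x|>b\}$ all have positive probability. The censored matrix $\mathbf Z^I$ has entries $Z_{ir}\mathbb I(Z_{ir}\in I)$. For continuous $F$, the censored fraction can be made arbitrarily small.

Both sides of the threshold come from the Jacobian of $\mathcal D_S$. We bound its rank by allocating each data entry to one view, as in matroid-union arguments (Whiteley, 1988). Each view receives its own ordering of the observations, which makes the allocated system triangular. The orderings are balanced so that each observation has about $SN/2$ predecessors in total, to be compared with its $d$ entries.

To pass from rank to uniqueness, we delete one observation, in the spirit of Tanigawa (2015). We then eliminate between views $s$ and $s+2$, as in Prony's method.

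**Remark 1.** Any $S$ dissimilarities that are real-analytic off a closed null set have a Jacobian of rank at most $M$. By the constant rank theorem, at almost every data matrix they locally determine at most a fraction $S(N-1)/(2d)$ of the entries. So no such family recovers nearly all entries with asymptotically fewer than $2d/N$ views. This count does not prove Theorem 1, where even one determined entry of the second sample would reveal the alternative.

## 3 Performance Analysis

We begin with a finite-sample lower bound.

**Theorem 1.** *Let $F$ have a density, let $m,n\ge1$ and $S\ge2$, and suppose*
$$
d\ge S\{N/2+40\log(Nd)\}.
$$
*There is a finite union of intervals $A=-A$ with $F(A)=1/2$ for which the following holds. Let $P_0$ make all entries i.i.d. from $F(\cdot\mid A)$. Let $P_1$ be the same, except that the entries of the second sample come from $F(\cdot\mid A^c)$. Then every $S$-view test $\phi$ satisfies*
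$$
E_1\phi\le E_0\phi+\frac1{Nd}.
$$

Supplementary S.2 contains the proof. The condition holds for large $N$ whenever $S\le(2-\varepsilon)d/N$ and $\log d=o(N)$. A single raw entry distinguishes $P_0$ from $P_1$ without error, yet every valid level-$\alpha$ test on the views has power at most $\alpha+1/(Nd)$.

For the opposite direction, we use the following conditions.

1. Under the null hypothesis, the entries of $\mathbf Z$ are i.i.d. from a fixed distribution $F$ with a density.
2. $N\to\infty$ and $\log d=o(N^{1/5})$.
3. $S\ge\max\{4,(2+\varepsilon)d/N\}$ for a fixed $\varepsilon>0$.

No moment of $F$ needs to be finite.

**Theorem 2.** *Assume Conditions 1–3 and $m,n\to\infty$. Let $(F_\theta)$ be differentiable in quadratic mean at $F_0=F$, with score $h$. Suppose that $F$ is not symmetric about zero or that $h$ is even. Under $P_{u,v}$, let the entries of the two samples be i.i.d. from $F_{u/\sqrt{md}}$ and $F_{v/\sqrt{nd}}$, respectively. For any tests $\phi_N$ based on $\mathbf Z$, there are $S$-view tests $\psi_N$ such that*
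$$
E_{u,v}\phi_N-E_{u,v}\psi_N\to0\qquad\text{for all }u,v\in\mathbb R.
$$

Thus the same views give full local efficiency for all these scores. A proviso about symmetry is needed because no view can distinguish $\mathbf Z$ from $-\mathbf Z$. At the threshold, one additional view can be decisive.

**Corollary 1.** *Fix $S\ge3$ and $F$ with a density, and let $N\to\infty$ with $d/N\to\rho\in(S/2,(S+1)/2)$. The sets $A$ in the definition of $P_0$ and $P_1$ can be chosen so that the total variation distance between the two laws of $\mathcal D_S$ tends to $0$, while that between the two laws of $\mathcal D_{S+1}$ tends to $1$.*

Theorem 2 and Corollary 1 are proved in Supplementary S.6.

## 4 Theoretical Properties

Theorem 2 rests on the fact that, above the threshold, the views determine nearly the whole sample.

**Theorem 3.** *Assume Conditions 1–3 and fix a window $I$ for $F$. There are Borel maps $R_N$, depending only on $N,d,S$ and $I$, such that*
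$$
P\{R_N(\mathcal D_S)\text{ is equivalent to }\mathbf Z^I\}\to1.
$$

The proof occupies Supplementary S.3 and S.4. The conclusion extends to every contiguous alternative. Any statistic of $\mathbf Z^I$ that respects equivalence, such as the largest absolute coordinatewise mean difference, is then a function of the views with probability tending to one.

**Remark 2.** Censoring cannot simply be dropped. Let $S$ be fixed and $d/N\to\rho>0$. With probability tending to one, some observation has the largest absolute value in more than $S$ coordinates, since the maximum load of $d$ balls in $N$ bins diverges. These entries affect $\mathcal D_S$ only through $S$ signed power sums, so they can be moved without changing it.

When $d$ is larger, this obstruction disappears and we can say when further views become redundant.

**Theorem 4.** *Assume Conditions 1 and 2 and $d/(N\log N)\to\infty$, and fix $\varepsilon>0$.*

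*(a) If $S\ge(2+\varepsilon)d/N$, then on an event of probability tending to one, all views $\mathbf D^{(s)}$, $s=1,2,\dots$, are Borel functions of $\mathcal D_S$. If the data are positive, this holds for all real $s>0$.*

*(b) If $1\le S\le(2-\varepsilon)d/N$, then $P\{\mathbf D^{(S+1)}=R_N(\mathcal D_S)\}\to0$ for every sequence of Borel maps $R_N$.*

Supplementary S.5 contains the proof. For positive data in this regime, the whole continuum of moment views carries no more information than the first $(2+\varepsilon)d/N$, and the constant $2$ cannot be lowered.

## 5 Discussion

Under our assumptions, the scope for improving MATES on its own views depends on $SN/d$. Above $2$, any loss of efficiency against the alternatives of Theorem 2 comes from how the matrices are summarized. Below $2$, some differences are missing from the matrices themselves, and no choice of graph or weight can restore them. The designs of Cai et al. (2024) have ratios on both sides of this value, although our threshold is asymptotic.

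There are three main limitations. First, the reconstruction uses complete matrices of exact distances, and we prove neither a running time nor stability under noise. Second, the alternatives in Theorem 1 oscillate rapidly and depend on $N$ and $d$. We do not show that a fixed smooth score loses efficiency immediately below the threshold. Third, dependent coordinates, and reconstruction from fewer than four views, are not covered.

## Supplementary Material

### S.1 Preliminaries

Call $z\in\mathbb R^{N\times d}$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every matrix is generic, and a generic matrix has distinct, nonzero absolute values. Put
$$
\sigma^{(s)}_{ijr}=\operatorname{sign}(z_{ir}^s-z_{jr}^s),
$$
which depends on $s$ only through its parity.

For an entry $e=(i,r)$, let $J_e^{(s)}$ be the vector indexed by unordered pairs that equals $z_{ir}^{s-1}\sigma^{(s)}_{ijr}$ at $\{i,j\}$ and vanishes at pairs not containing $i$. Then
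$$
\mathbf D^{(s)}=\sum_e z_eJ_e^{(s)},\qquad J_e^{(s+2)}=z_e^2J_e^{(s)}.\tag{1}
$$
Let $J_S(z)$ be the $M\times Nd$ matrix whose column $e$ stacks $J_e^{(1)},\dots,J_e^{(S)}$. Near a generic $z$, the map $(\mathbf D^{(s)}/s)_{s\le S}$ is a polynomial with rational coefficients, and $J_S$ is its Jacobian.

The first lemma is a standard genericity argument; compare Connelly (2005).

**Lemma 1.** *If $z,z'$ are generic and $\mathcal D_S(z)=\mathcal D_S(z')$, then $J_S(z)$ and $J_S(z')$ have the same range.*

*Proof.* Let $p$ be the polynomial map just described at $z$. Put $y=p(z)$, and let $\tau$ be the transcendence degree of $\mathbb Q(y)$. Let $T$ be the common kernel of the gradients $\nabla f(y)$, over rational polynomials $f$ with $f(y)=0$.

By genericity, $f(y)=0$ exactly when $f\circ p$ vanishes identically. Hence the range of $J_S(z)$ lies in $T$. The Jacobian criterion states that, in characteristic zero, the transcendence degree of a family of polynomials equals its generic Jacobian rank. Thus $J_S(z)$ has rank $\tau$.

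Choose a transcendence basis among the components of $y$. The minimal polynomials of the other components, with denominators cleared, give $M-\tau$ independent gradients. So $\dim T\le\tau$, and the range equals $T$. This space depends only on $y$. ∎

**Lemma 2.** *Consider a matrix whose rows are labelled by views. Some columns are indexed by distinct entries $e$, and in a row labelled $s$ such a column contains a given integer times $u_{e,s}$. The remaining columns have integer elements. If $z$ is generic, the choice $u_{e,s}=z_e^{s-1}$ maximizes the rank over all real $u$.*

*Proof.* A minor that is nonzero for some $u$ is a nonzero integer polynomial. It is homogeneous and linear in $(u_{e,s})_s$ for each entry $e$ that it involves. The substitution $u_{e,s}=t_e^{s-1}$ therefore sends distinct monomials to distinct monomials. The resulting nonzero polynomial cannot vanish at $t=z$. ∎

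To *allocate* $e$ to view $s$ means to set $u_{e,s}=1$ and all other $u_{e,s'}=0$. Unallocated entries receive zeros. By Lemma 2, allocation gives a lower bound on rank.

**Lemma 3.** *For each $q\ge2$, there are $q$ orderings of $N$ objects in which each object's total number of predecessors is within $2$ of $q(N-1)/2$.*

*Proof.* An ordering and its reverse give the total $N-1$, so it suffices to treat $q=3$. For $N=2l+1$ and $i\in\{0,\dots,2l\}$, use the positions
$$
\pi_1(i)=i,\qquad \pi_2(i)=(i+l)\bmod N,\qquad \pi_3=3l-\pi_1-\pi_2.
$$
The sum $\pi_1+\pi_2$ takes each value in $\{l,\dots,3l\}$ once, so $\pi_3$ is a permutation. For even $N$, use $N+1$ objects and delete one. ∎

The last lemma is an observation of Odlyzko (1988).

**Lemma 4.** *Suppose a random sign vector has independent components, each taking either sign with probability at least $p$. It lies in a given subspace of codimension $l$ with probability at most $(1-p)^l$.*

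*Proof.* On the subspace, some $l$ components are functions of the others. Condition on those others. ∎

### S.2 Proof of Theorem 1

Let $P$ make all entries i.i.d. from $F$. Let $\mathcal G$ be the set of generic matrices for which $J_S$ remains surjective after any one of its columns is deleted.

**Step 1: $P(\mathcal G^c)\le(Nd)^{-2}$.** Take $S$ orderings from Lemma 3, and let $B_s(i)$ be the set of predecessors of $i$ in ordering $s$. Put $w=\lceil39\log(Nd)\rceil$. Allocate a fixed set of $|B_s(i)|+w+1$ entries of row $i$ to view $s$. This uses at most $S(N/2+w+3/2)\le d$ entries, since the hypothesis forces $\log(Nd)\ge5/2$.

In view $s$, group the pairs by their later member. An entry in row $i$ affects only group $i$ and later groups, so the allocated matrix is block triangular. The diagonal block for $(i,s)$ has the i.i.d. columns $(\sigma^{(s)}_{ijr})_{j\in B_s(i)}$. It suffices to show that each block has full row rank after any one deletion.

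Given $Z_{ir}$, such a column consists of i.i.d. signs, positive with a probability $U$ that is uniform on $[0,1]$. By Lemma 4, it falls in a given subspace of codimension $l\ge1$ with probability at most
$$
q_l=E\max(U,1-U)^l\le\min\{3/4,\,2/(l+1)\}.
$$
Reveal independent columns until they span. The number $T$ that fail to raise the rank is stochastically dominated by a sum of independent geometric variables with failure probabilities $q_l$. Hence
$$
E(7/6)^T\le\prod_{l=1}^{N-1}\frac{1-q_l}{1-7q_l/6}\le\prod_{l=1}^{N-1}(1+4q_l/3)\le N^3.
$$
A union bound over at most $Nd$ deletions gives $P(\mathcal G^c)\le Nd\cdot N^3(6/7)^w\le(Nd)^{-2}$.

**Step 2: no entry is determined.** Let $Q=P(\cdot\mid\mathcal G)$. For each $e$, the map $z\mapsto(\mathcal D_S(z),z_e)$ is a submersion at every point of $\mathcal G$. Its law under $Q$ therefore has a density, and the conditional law of $Z_e$ given $\mathcal D_S$ almost surely has no atoms.

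Let $\mathbf Z,\mathbf Z'$ each have law $Q$, share the value of $\mathcal D_S$, and be conditionally independent given that value. Their $2Nd$ entries almost surely have distinct absolute values. Put $V(x)=F([-|x|,|x|])$, which is uniform under $F$. The flat stretches of $V$ are $F$-null, so the $2Nd$ values of $V$ are also distinct almost surely.

**Step 3: the set $A$.** We use a random-sign perturbation, as is customary in testing lower bounds (Ingster and Suslina, 2003). Divide $[0,1]$ into $K$ equal cells and give them independent fair signs $\xi_1,\dots,\xi_K$. Set $\chi(x)=\xi_l$ when $V(x)$ is in the left half of cell $l$, and $\chi(x)=-\xi_l$ when it is in the right half. Then $A=\{\chi=1\}$ is a symmetric finite union of intervals with $F(A)=1/2$.

For $\nu=0,1$, the density $\Lambda_\nu=dP_\nu/dP$ is a product of factors $1\pm\chi(Z_e)$. With $\lambda_\nu=E_Q(\Lambda_\nu\mid\mathcal D_S)$,
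$$
E_Q(\lambda_\nu-1)^2=E\{(\Lambda_\nu(\mathbf Z)-1)(\Lambda_\nu(\mathbf Z')-1)\}.
$$
The integrand is bounded by $4^{Nd}$. Its average over $\xi$ is zero when the $2Nd$ entries occupy different cells. Step 2 therefore gives $E_\xi E_Q(\lambda_\nu-1)^2\to0$ as $K\to\infty$, with $N,d$ fixed. The same reasoning for one matrix gives
$$
E_\xi P_\nu(\mathcal E)\to P(\mathcal E)\quad\text{for every Borel set }\mathcal E.\tag{2}
$$
Finally,
$$
\sup_\phi(E_1\phi-E_0\phi)\le E_Q|\lambda_0-1|+E_Q|\lambda_1-1|+P_1(\mathcal G^c).\tag{3}
$$
The $\xi$-average of the right side tends to $P(\mathcal G^c)\le(Nd)^{-2}$. So some $K$ and $\xi$ make it at most $1/(Nd)$. ∎

### S.3 The Jacobian above the threshold

From now on $N$ is large. Put $\Delta=N^{19/20}$ and $\eta=N^{-3/4}$.

Suppose the entries of a generic matrix are divided into *active* and *passive* ones. Let $\Gamma$ be a graph on the rows, and write $i\nsim j$ for distinct nonadjacent rows. For real unknowns $c_{ir}$ and $x_i^{(s)}$, define
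$$
L_{ij}^{(s)}=x_i^{(s)}+\sum_{r:\,(i,r)\text{ active}}c_{ir}z_{ir}^{s-1}\sigma_{ijr}^{(s)}.
$$
Consider the following properties.

- **(C1)** The degrees of $\Gamma$ are at most $\Delta$. For passive $(i,r)$, the sign $\sigma^{(s)}_{ijr}$ has a common value $\kappa^{(s)}_{ir}$ over $j\nsim i$.
- **(C2)** For each $k$, the equations $L_{ij}^{(s)}+L_{ji}^{(s)}=0$, over $s\le S$ and $i\nsim j$ with $i,j\ne k$, force all unknowns outside row $k$ to vanish.
- **(C3)** For each $k$, the equations $L_{kj}^{(s)}=0$, over $s\le S-2$ and $j\nsim k$, force all unknowns in row $k$ to vanish.

Under (C1), for every $c\in\mathbb R^{N\times d}$ and $i\nsim j$,
$$
(J_Sc)^{(s)}_{ij}=L_{ij}^{(s)}+L_{ji}^{(s)},\quad\text{where }x_i^{(s)}=\sum_{r:\,(i,r)\text{ passive}}c_{ir}z_{ir}^{s-1}\kappa_{ir}^{(s)}.\tag{4}
$$

We make the following choice. With $X\sim F$, a value $x$ is *usable* for view $s$ if $P(X^s<x^s)\in[\eta,1-\eta]$. An entry is passive if it is usable for neither parity. Two rows are adjacent if both are passive in some common coordinate.

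**Lemma 5.** *Assume Conditions 1 and 3 and $d\le N^{4/3}$. For large $N$, this choice satisfies (C1)–(C3) with probability at least $1-\exp(-N^{1/5}/2)$.*

*Proof.* **Property (C1).** If $X$ has constant sign, the passive values are the two $\eta$-tails of $|X|$. Otherwise, for large $N$, they are the upper $\eta$-tail of $|X|$, because values in the lower tail are usable for odd views. In either case, for each $s$, a passive entry compares in the same way with every active entry of its coordinate. This gives the sign assertion.

The number of entries in a row that are unusable for some parity is binomial, with mean at most $4d\eta\le4N^{7/12}$. It is at most $N^{2/3}$, except with probability $e^{-N^{2/3}}$. Given such a row, its degree is binomial with mean at most $2\eta N^{5/3}=2N^{11/12}$. The degree then exceeds $\Delta$ with probability at most $e^{-\Delta}$.

**Property (C2).** Apply Lemma 3 separately to the odd and the even views, as $S\ge4$ permits. Let $B_s(i)$ be the predecessor sets and put $w=\lceil3\Delta\rceil$. Give row $i$ the capacity $C_s(i)=\max\{|B_s(i)|-w,0\}$ in view $s$. Then
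$$
\sum_sC_s(i)\ge S(N-1)/2-4-Sw\ge d.
$$
In each parity, some capacity exceeds $N/4$. Allocate there the at most $N^{2/3}$ entries usable only for that parity. Then distribute the other active entries within the remaining capacities. The allocation for row $i$ depends only on that row.

Fix $k$, a row $i\ne k$ and a view $s$ with $|B_s(i)|\ge w$. Put
$$
B=\{j\in B_s(i):j\ne k,\ j\nsim i\}.
$$
Condition on row $i$ and on all coordinates in which it is passive. This determines $B$, and under the degree bound $|B|\ge C_s(i)+\Delta$. The unrevealed entries remain i.i.d. from $F$.

Start with the all-ones vector in $\mathbb R^B$ and reveal the allocated vectors $(\sigma^{(s)}_{ijr})_{j\in B}$ one at a time. By Lemma 4, each lies in the span of the earlier vectors with probability at most $(1-\eta)^\Delta\le e^{-N^{1/5}}$. A union bound over $k$ and the entries shows that all these families are linearly independent, except with probability $N^2d\,e^{-N^{1/5}}$.

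The allocated system separates over views. In view $s$, the first $w$ rows have no allocated entries. Among them, with $k$ omitted, each row belongs to a triple of pairwise nonadjacent rows. The equations $x_i^{(s)}+x_j^{(s)}=0$ on such triples force these unknowns to vanish.

Now proceed along the ordering. If the unknowns of the earlier rows vanish, the equations at row $i$ read $L^{(s)}_{ij}=0$ for $j\in B$. Linear independence then forces the unknowns of row $i$ in this view to vanish. The allocated system is therefore injective, and Lemma 2 gives (C2).

**Property (C3).** Allocate the active entries of row $k$ to views $1,\dots,S-2$, with capacity $N-1-w$ each. Both parities are available, and the total capacity is at least $(S/2)(N-1-w)\ge d$. Repeat the independence argument with $B=\{j:j\nsim k\}$ and apply Lemma 2. Summing the failure probabilities completes the proof. ∎

**Lemma 6.** *Assume Conditions 1–3 and $d/(N\log N)\to\infty$. Then $J_{S-2}(\mathbf Z)$ is injective with probability tending to one.*

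*Proof.* First let $d\le N^{4/3}$, and take any integer $S'\ge(2+\varepsilon/2)d/N$. We require Lemma 5 for $S'$ views, together with two further events.

- Each pair of rows shares at most $d/(3N)$ passive coordinates. Each count is binomial with mean at most $4d\eta^2\to0$.
- Each row contains the maximum or minimum of at most $S'$ coordinates. Each count is $\operatorname{Bin}(d,2/N)$.

By binomial tail bounds, the total failure probability is at most
$$
\exp(-N^{1/5}/2)+2N^2\exp(-c_\varepsilon d/N)\tag{5}
$$
for some $c_\varepsilon>0$.

Suppose $J_{S'}c=0$. By (4), and by (C2) for two different values of $k$, all active coefficients and all $x_i^{(s)}$ vanish. For any pair $i,j$, what remains is
$$
\sum_r\Big\{c_{ir}z_{ir}^{s-1}(\sigma^{(s)}_{ijr}-\kappa^{(s)}_{ir})+c_{jr}z_{jr}^{s-1}(\sigma^{(s)}_{jir}-\kappa^{(s)}_{jr})\Big\}=0,
$$
summed over their shared passive coordinates. For each parity, this is a Vandermonde system in at most $2d/(3N)\le\lfloor S'/2\rfloor$ distinct squares. Hence $c_{ir}=0$ unless $\sigma^{(1)}_{ijr}$ is the same for all $j\neq i$, that is, unless $z_{ir}$ is the maximum or minimum of its coordinate.

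At most $S'$ coefficients remain in each row. Allocate them to distinct views. Lemma 2 shows that the equations $x_i^{(s)}=0$ force them to vanish. Thus $J_{S'}$ is injective, and $S'=S-2$ settles this case.

For $d>N^{4/3}$, split the coordinates into groups of sizes $d_g\in[N^{4/3}/3,N^{4/3}]$. Give group $g$ a consecutive block of $S_g$ views, where $S_g$ is the least even integer that is at least $(2+\varepsilon/2)d_g/N$. Then
$$
\sum_gS_g\le(2+\varepsilon/2)d/N+6d/N^{4/3}\le S-2.
$$
In Lemma 2, keep $u_{e,s}=z_e^{s-1}$ on the block belonging to the group of $e$, and set it to zero elsewhere. The result is block diagonal. Since every $S_g$ is even, each block is that group's $J_{S_g}$ with rescaled columns. The first case applies to each group, and the sum of the bounds (5) tends to zero by Condition 2. ∎

### S.4 Proof of Theorem 3

Call an entry *low*, *middle* or *high* according as its absolute value is below $a$, in $[a,b]$, or above $b$. We add one property.

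- **(C4)** In any one or two coordinates, every combination of these types occurs in more than $3\Delta$ rows.

Call $z$ *certified* if it is generic, satisfies (C4), and meets the applicable requirement below.

- If $d\le N^{4/3}$, some choice of passive entries and $\Gamma$ satisfies (C1)–(C3).
- If $d>N^{4/3}$, the matrix $J_{S-2}(z)$ is injective. Here we take $\Gamma$ to be empty.

This definition does not involve $F$. By Lemmas 5 and 6 and Hoeffding's inequality, $\mathbf Z$ is certified with probability tending to one.

Let $z,z'$ be certified and have the same $\mathcal D_S$. We show that $z^I$ and $(z')^I$ are equivalent. Adjacency refers to the graph of $z$.

**Step 1: matching entries.** Take a middle entry $e'=(k,r')$ of $z'$. Write $t=z'_{kr'}$ and $\beta_j^{(s)}=\operatorname{sign}\{t^s-(z'_{jr'})^s\}$. By Lemma 1, there is a coefficient array $c$ with
$$
J_{e'}^{(s)}(z')=\sum_ec_eJ_e^{(s)}(z),\qquad s\le S.\tag{6}
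$$

Suppose first that $J_{S-2}(z)$ is injective. Subtract $t^2$ times equation $s$ from equation $s+2$. By (1) and injectivity, $c_e(z_e^2-t^2)=0$ for every $e$. The left side of (6) is nonzero and the squares $z_e^2$ are distinct, so exactly one coefficient is nonzero:
$$
J_{e'}^{(s)}(z')=c_eJ_e^{(s)}(z)\quad(s\le S),\qquad t=\pm z_e.\tag{7}
$$
Comparing supports shows that $e$ is in row $k$. This derivation did not use that $e'$ is middle.

Suppose instead that (C1)–(C3) hold. The left side of (6) vanishes on pairs avoiding $k$, so (4) and (C2) give
$$
t^{s-1}\beta_j^{(s)}=x_k^{(s)}+\sum_{r:\,(k,r)\text{ active}}c_{kr}z_{kr}^{s-1}\sigma^{(s)}_{kjr}\qquad(j\nsim k).
$$
The same subtraction and (C3) give $c_{kr}(z_{kr}^2-t^2)=0$. By (C4) for $z'$, the vector $\beta^{(2)}$ takes both signs on $\{j:j\nsim k\}$. So exactly one of these $c_{kr}$ is nonzero.

In both cases, $t=\theta z_{kr}$ for some $r$ and $\theta\in\{-1,1\}$. Moreover, for some scalars $x$ and $\gamma$,
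$$
\beta_j^{(1)}=x+\gamma\sigma^{(1)}_{kjr},\qquad \beta_j^{(2)}=\theta\gamma\,\sigma^{(2)}_{kjr}\qquad(j\nsim k).\tag{8}
$$
The second relation has no constant term, and $\theta\gamma=\pm1$, because an affine map of $\{-1,1\}$ onto itself is plus or minus the identity.

Exchanging the roles of $z$ and $z'$ shows that equality of absolute values defines a row-preserving bijection between their middle entries.

**Step 2: matching coordinates.** Let $(k,r')$ and $(l,r')$ be middle entries of $z'$ with $|z'_{kr'}|<|z'_{lr'}|$. No entry of this coordinate is smaller than the first and larger than the second in absolute value. So one of the four pairs of even-view signs never occurs.

Suppose these entries were matched to different coordinates $r_1,r_2$ of $z$. By (C4), all four values of $(\sigma^{(2)}_{kjr_1},\sigma^{(2)}_{ljr_2})$ would occur among rows with $j\nsim k$ and $j\nsim l$. This contradicts (8).

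The bijection therefore keeps entries of one coordinate together, and by symmetry so does its inverse. Every coordinate has middle entries, so the bijection is induced by a permutation of coordinates. We may assume it is the identity.

**Step 3: matching signs.** Fix a middle entry $(k,r)$. For a row $j\nsim k$ with $(j,r)$ middle, the absolute values agree in the two matrices, so $\beta_j^{(2)}=\sigma^{(2)}_{kjr}$. Hence $\gamma=\theta$ in (8), and the even-view signs agree for all $j\nsim k$.

Next take $j\nsim k$ with $z_{jr}$ low. Then $|z'_{jr}|<|t|$, so $\beta_j^{(1)}=\operatorname{sign}t=\theta\sigma^{(1)}_{kjr}$. Thus $x=0$.

Finally take $j\nsim k$ with $z_{jr}$ high. Then $|z'_{jr}|>|t|$, and (8) gives $\operatorname{sign}z'_{jr}=\theta\operatorname{sign}z_{jr}$. By (C4), any two middle entries of coordinate $r$ have a common such $j$. So $\theta$ is constant within the coordinate, which proves equivalence.

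On the Borel set of certified matrices, the lexicographically least matrix equivalent to $z^I$ is thus a Borel function that is constant on the fibres of $\mathcal D_S$. It factors through a Borel map $R_N$, because disjoint analytic sets can be separated by a Borel set (Kechris, 1995, Theorem 14.7). ∎

### S.5 Proof of Theorem 4

(a) By Lemma 6, it suffices to compare generic $z,z'$ that have the same $\mathcal D_S$ and for which $J_{S-2}$ is injective. Equation (7) then holds for every entry and defines a bijection $e'\leftrightarrow e$. By (1), it extends from $s=1,2$ to all positive integers $s$. Consequently,
$$
\mathbf D^{(s)}(z')-\mathbf D^{(s)}(z)=\sum_e(c_ez'_{e'}-z_e)J_e^{(s)}(z)\qquad\text{for all }s.
$$
The left side vanishes for $s\le S$. Injectivity makes every coefficient zero, so it vanishes for all $s$.

For positive matrices, $z'_{e'}=z_e$ and hence $c_e=1$. Matched entries then have the same values and the same comparison signs. The first identity in (1) now gives equality of the views for every real $s>0$. Measurability follows as in S.4.

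(b) Step 1 of S.2 applies to $S+1$ views for large $N$. Restricted to an event of probability tending to one, the law of $\mathcal D_{S+1}$ is therefore absolutely continuous. The graph of a Borel map has Lebesgue measure zero. ∎

### S.6 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $\Lambda$ be the likelihood ratio of $P_{u,v}$ to $P_{0,0}$. Differentiability in quadratic mean gives, under $P_{0,0}$,
$$
\log\Lambda=\frac{u}{\sqrt{md}}\sum_{i\le m,\,r}h(Z_{ir})+\frac{v}{\sqrt{nd}}\sum_{i>m,\,r}h(Z_{ir})-\frac{u^2+v^2}{2}\int h^2\,dF+o_P(1)
$$
(van der Vaart, 1998, Theorem 7.2). In particular, $\Lambda$ is uniformly integrable and the singular part of $P_{u,v}$ has vanishing mass.

Replace $h$ in the sums by $h\mathbb I_I-\int_Ih\,dF$. The mean square error is at most $(u^2+v^2)\int_{I^c}h^2\,dF$, which a suitable window makes arbitrarily small.

If $h$ is even, the modified sums respect equivalence. By Theorem 3, they are functions of $\mathcal D_S$ with probability tending to one.

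If $F$ is not symmetric, choose a bounded odd function $g$ with $\int g\,dF>0$, and take $I$ large enough that $\int_Ig\,dF>0$. By Hoeffding's inequality, all $d$ sums $\sum_ig(Z^I_{ir})$ are positive with probability tending to one. This identifies the reflections in Theorem 3, and the same conclusion follows.

Letting the window grow slowly shows that $\Lambda$ is within $o_P(1)$ of a function of $\mathcal D_S$. Truncation and uniform integrability then give $E_{0,0}|\Lambda-E_{0,0}(\Lambda\mid\mathcal D_S)|\to0$. For $\psi_N=E_{0,0}(\phi_N\mid\mathcal D_S)$, we obtain
$$
E_{u,v}(\phi_N-\psi_N)=E_{0,0}\big[\phi_N\{\Lambda-E_{0,0}(\Lambda\mid\mathcal D_S)\}\big]+o(1)\to0.\qquad∎
$$

*Proof of Corollary 1.* For large $N$, the proof of Theorem 1 applies to $S$ views and Theorem 3 applies to $S+1$ views. Fix a window $I$. Let $\mathcal E$ be the event that reconstruction from $\mathcal D_{S+1}$ succeeds and the last row has an entry in $I$. Then $P(\mathcal E)\to1$.

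By (2), we can choose $K$ and $\xi$ for each $N$ so that the right side of (3), plus $P_0(\mathcal E^c)+P_1(\mathcal E^c)$, tends to zero. This proves the assertion about $\mathcal D_S$. Since $A$ is symmetric, on $\mathcal E$ the nonzero reconstructed entries of the last row lie in $A$ under $P_0$ and outside $A$ under $P_1$. This proves the assertion about $\mathcal D_{S+1}$. ∎
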